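\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\X}{\mathscr{X}}
\newcommand{\U}{\mathscr{U}}
\newcommand{\Ran}{\mathcal{R}}
\newcommand{\op}[1]{\boldsymbol{#1}}
\newcommand{\bU}{\boldsymbol{\Upsilon}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf A short proof of the Riccati criteria for discrete-time
mean-field stochastic linear quadratic optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract}

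This paper concerns finite-horizon, discrete-time mean-field stochastic linear
quadratic problems with deterministic coefficient matrices and indefinite
weights. We give a short proof of the theorem of Song and Liu that the cost
functional is uniformly convex if and only if the generalized Riccati equations
have a strongly regular solution. The proof completes the square once, with a
remainder, and perturbs the Riccati feedback at a single time. The same argument
yields their criterion for closed-loop solvability at all initial times, with
random inhomogeneous terms allowed. It also shows that the Riccati feedback is
optimal at every initial pair at which the value is finite. Controls are
nonanticipating, initial states may be random, and the initial $\sigma$-field is
nontrivial. Examples show that these conventions are needed, and we give the
modification for a trivial initial $\sigma$-field.

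\section{Introduction}

Fix an integer $N\ge1$ and a probability space $(\Omega,\F,\mathbb P)$ with
sub-$\sigma$-fields $\F_{-1}\subset\F_0\subset\dots\subset\F_{N-1}$. For
$0\le k\le N-1$, let $\omega_k$ be a real $\F_k$-measurable random variable with
$\E[\omega_k|\F_{k-1}]=0$ and $\E[\omega_k^2|\F_{k-1}]=1$. We study the system
\begin{equation}\label{state}
\left\{
\begin{aligned}
x_{k+1}={}&A_kx_k+\bar A_k\E x_k+B_ku_k+\bar B_k\E u_k+b_k\\
&+(C_kx_k+\bar C_k\E x_k+D_ku_k+\bar D_k\E u_k+\sigma_k)\omega_k,\\
x_l={}&\xi,\qquad k=l,\dots,N-1,
\end{aligned}\right.
\end{equation}
with the cost functional
\begin{align}\label{cost}
J(l,\xi;u)=\E\Big\{&x_N'Gx_N+(\E x_N)'\bar G\,\E x_N+2g'x_N+2\bar g'\E x_N\nonumber\\
&+\sum_{k=l}^{N-1}\big[x_k'Q_kx_k+2u_k'S_kx_k+u_k'R_ku_k+2q_k'x_k+2\rho_k'u_k\nonumber\\
&\qquad+(\E x_k)'\bar Q_k\E x_k+2(\E u_k)'\bar S_k\E x_k+(\E u_k)'\bar R_k\E u_k\nonumber\\
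&\qquad+2\bar q_k'\E x_k+2\bar\rho_k'\E u_k\big]\Big\}.
\end{align}
Here $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$. All matrices are deterministic.
The weights $G,\bar G,Q_k,\bar Q_k,R_k,\bar R_k$ are symmetric, with no sign
condition. The inhomogeneous terms $b_k,\sigma_k,q_k,\bar q_k,\rho_k,\bar\rho_k$
are square integrable and $\F_{k-1}$-measurable, and $g,\bar g$ are square
integrable and $\F_{N-1}$-measurable. When all eight vanish, the cost is written
$J^0(l,\xi;u)$. Initial pairs and the admissible set $\U_{ad}$ are specified in
Section 2.

\medskip\noindent
{\bf Problem (MF-LQ).} Given an initial pair $(l,\xi)$, minimize $J(l,\xi;u)$
over $u\in\U_{ad}$. The infimum is denoted by $V(l,\xi)$.
\medskip

Chen, Li and Zhou \cite{CLZ98} showed that a stochastic linear quadratic (LQ)
problem can be well posed with an indefinite control weight. In continuous time,
Sun, Li and Yong \cite{SLY16} proved that uniform convexity of the cost is
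equivalent to strongly regular solvability of the Riccati equation. Yong
\cite{Y13} treated mean-field problems by separating each variable into its mean
and its centred part, and their open-loop and closed-loop solvabilities were
studied in \cite{S17,LSY16}. An operator framework for random coefficients was
recently developed by Wei and Yong \cite{WY26}.

In discrete time, the indefinite problem was analysed by Ait Rami, Chen and Zhou
\cite{ACZ02}; see \cite{FN15} for the deterministic case and \cite{SWL25} for a
recent treatment by forward-backward equations. Elliott, Li and Ni \cite{ELN13}
wrote the mean-field problem as an LQ problem with operator coefficients. Ni,
Zhang and Li \cite{NZL15,NLZ15} showed that finiteness, open-loop solvability and
closed-loop solvability, each required at all initial pairs, are equivalent to
the solvability of constrained Riccati equations. The standard tool for such
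results is backward induction, with a quadratic minimization lemma at each step.

Song and Liu \cite{SL23} considered Problem (MF-LQ) in the form above. The
result that they single out as the key to their paper is
\cite[Theorem 4.5]{SL23}: the map $u\mapsto J^0(0,0;u)$ is uniformly convex if
and only if the generalized Riccati equations (GRE) have a strongly regular
solution. Their proof bounds the value function from below, estimates the
solutions of Lyapunov equations, and passes to the limit in an infinite sequence
of such equations. They also characterize closed-loop solvability by the GRE and
a linear recursive equation (LRE) \cite[Theorems 4.3 and 4.4]{SL23}, using
forward-backward equations, the matrix minimum principle and backward induction.

Our goal is to obtain both results from one identity. Because the GRE are written
with pseudo-inverses, they form an explicit recursion and always have exactly one
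solution. Only its sign and range properties are in question. If $w_k$ denotes
the deviation of $u_k$ from the Riccati feedback, then, with no convexity or
range assumption,
\[
J(l,\xi;u)=W_l(\xi)+\sum_{k=l}^{N-1}
\big[\ip{\bU_kw_k}{w_k}+2\ip{r_k(x_k)}{w_k}\big],
\]
where $W_l$, $\bU_k$ and $r_k$ are explicit. The $k$th summand vanishes when
$w_k=0$. Each time can therefore be tested on its own, with no knowledge of
regularity at later times. No approximating sequence, optimality system or
induction on value functions is needed. The complete proof of the main
equivalence consists of Lemma \ref{lem:op}, the homogeneous case of Lemma
\ref{lem:id}, and the two paragraphs that prove Theorem \ref{thm:main}.

The closest earlier argument is that of Ni, Yiu, Zhang and Zhang \cite{NYZZ17},
for homogeneous problems with delayed information and no mean-field terms. The
idea of completing the square before imposing range conditions, and then shifting
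the control by the feedback, appears there (Lemma 4.8 and Theorem 4.9 of the
arXiv version). So do criteria for solvability at a fixed pair (Theorem 4.12) and
for uniform convexity (Section 5) in that model. Those authors diagonalize the
weights, split the controls into range and kernel parts, and reach solvability by
decoupling a forward-backward system. Here the single-time test replaces these
steps, and it also covers the mean-field and inhomogeneous terms. We use no result
from the cited papers.

The conventions of \cite{SL23} require a comment. Its admissible set lets $u_k$
depend on $\omega_k$, whereas its optimality conditions are conditioned on
$\F_{k-1}$. Its initial state is random in the problem statement and in the proof
of its Theorem 4.3, whereas it also declares the initial $\sigma$-field trivial
and writes $\xi\in\mathbb R^n$ in its definitions. We take $u_k$ to be
$\F_{k-1}$-measurable and allow $\xi$ to be random. The examples of Section 5
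show that each of the other readings makes at least one of the two theorems false.

Section 2 sets up the notation, and Section 3 proves the identity. Section 4
deduces the criteria for solvability and uniform convexity. Section 5 contains the
examples, and Section 6 indicates the limits of the method.

\section{Preliminaries}

We write $M'$, $\Ran(M)$ and $M^\dagger$ for the transpose, the range and the
Moore--Penrose inverse of a matrix $M$. If $M$ is symmetric, then so is
$M^\dagger$, the matrix $MM^\dagger$ is the orthogonal projection onto $\Ran(M)$,
and
\begin{equation}\label{mp}
MM^\dagger=M^\dagger M,\qquad MM^\dagger M=M,\qquad M^\dagger MM^\dagger=M^\dagger .
\end{equation}
Let $\X_k$ and $\U_k$ be the spaces of square integrable $\F_{k-1}$-measurable
random vectors in $\mathbb R^n$ and $\mathbb R^m$, respectively, with inner
product $\ip{y}{z}=\E(y'z)$ and norm $\|\cdot\|$. An \emph{initial pair} is a pair
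$(l,\xi)$ with $0\le l\le N-1$ and $\xi\in\X_l$. Its admissible set is
\[
\U_{ad}=\U_l\times\dots\times\U_{N-1},\qquad
\|u\|^2=\E\sum_{k=l}^{N-1}|u_k|^2 .
\]
Unless stated otherwise, we assume the following; Remark \ref{rem:trivial} treats
the remaining case.

\medskip\noindent
{\bf (H)} $\F_{-1}$ contains an event of probability strictly between $0$ and $1$.
\medskip

\noindent
This holds if the filtration is generated by a nonconstant initial state and the
noise.

\begin{definition}
Problem (MF-LQ) is \emph{finite} at $(l,\xi)$ if $V(l,\xi)>-\infty$, and
\emph{open-loop solvable} at $(l,\xi)$ if the infimum is attained. It is
\emph{closed-loop solvable at time $l$} if there are matrices
$\Theta_k,\bar\Theta_k$ and vectors $v_k\in\U_k$, not depending on $\xi$, such
that the rule $u_k=\Theta_kx_k+\bar\Theta_k\E x_k+v_k$ produces an optimal control
for every $\xi\in\X_l$. As in \cite{SL23}, it is \emph{closed-loop solvable} if
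this holds for every $l$.
\end{definition}

Put $\hat M=M+\bar M$ for $M=A_k,B_k,C_k,D_k,Q_k,S_k,R_k,G$. The GRE are
\begin{equation}\label{gre}
\left\{
\begin{aligned}
P_k&=Q_k+A_k'P_{k+1}A_k+C_k'P_{k+1}C_k-H_k'\Upsilon_k^\dagger H_k,
& P_N&=G,\\
\Pi_k&=\hat Q_k+\hat A_k'\Pi_{k+1}\hat A_k+\hat C_k'P_{k+1}\hat C_k
-\bar H_k'\bar\Upsilon_k^\dagger\bar H_k, & \Pi_N&=\hat G,
\end{aligned}\right.
\end{equation}
where
\begin{align*}
\Upsilon_k&=R_k+B_k'P_{k+1}B_k+D_k'P_{k+1}D_k,&
H_k&=S_k+B_k'P_{k+1}A_k+D_k'P_{k+1}C_k,\\
\bar\Upsilon_k&=\hat R_k+\hat B_k'\Pi_{k+1}\hat B_k+\hat D_k'P_{k+1}\hat D_k,&
\bar H_k&=\hat S_k+\hat B_k'\Pi_{k+1}\hat A_k+\hat D_k'P_{k+1}\hat C_k .
\end{align*}
This recursion defines a unique pair $(P,\Pi)$ of sequences of symmetric matrices.

\begin{definition}
The solution $(P,\Pi)$ is \emph{regular} if, for $0\le k\le N-1$,
\[
\Upsilon_k\ge0,\qquad \bar\Upsilon_k\ge0,\qquad
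\Ran(H_k)\subseteq\Ran(\Upsilon_k),\qquad
\Ran(\bar H_k)\subseteq\Ran(\bar\Upsilon_k).
\]
It is \emph{strongly regular} if there is $\alpha>0$ such that
$\Upsilon_k\ge\alpha I$ and $\bar\Upsilon_k\ge\alpha I$ for $0\le k\le N-1$.
\end{definition}

The definition in \cite{SL23} also asks that the gains be square summable, which
is automatic on a finite horizon.

For two matrices $M_1,M_2$ of the same size, define an operator on square
integrable random vectors by
\[
[M_1,M_2]z=M_1(z-\E z)+M_2\E z .
\]
A single matrix $M$ acts as $[M,M]$.

\begin{lemma}\label{lem:op}
Let $0\le k\le N-1$.

\noindent(i) The operators $[M_1,M_2]$ are bounded and preserve
$\F_{k-1}$-measurability. Their sums, products and adjoints are computed entry by
entry.

\noindent(ii) On square integrable $\F_{k-1}$-measurable vectors, $[M_1,M_2]=0$ if
and only if $M_1=M_2=0$. For symmetric $M_1,M_2$ and $\alpha\in\mathbb R$, one has
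$[M_1,M_2]\ge\alpha I$ on these vectors if and only if $M_1\ge\alpha I$ and
$M_2\ge\alpha I$.

\noindent(iii) For symmetric $n\times n$ matrices $M_1,M_2$ and $y,z\in\X_k$,
\[
\ip{[M_1,M_2](y+z\omega_k)}{y+z\omega_k}=\ip{[M_1,M_2]y}{y}+\ip{M_1z}{z}.
\]
\end{lemma}

\begin{proof}
The maps $I-\E$ and $\E$ are complementary orthogonal projections that commute
with deterministic matrices. This gives (i) and the ``if'' parts of (ii). By (H)
there is an $\F_{-1}$-measurable scalar $\varepsilon$ with mean $0$ and variance
$1$. For a constant vector $a$ we have $[M_1,M_2](\varepsilon a)=\varepsilon M_1a$
and $[M_1,M_2]a=M_2a$, which gives the ``only if'' parts.

In (iii), $z\omega_k$ has norm $\|z\|$, has mean zero and is orthogonal to $\X_k$.
So the cross terms vanish, and
$\ip{[M_1,M_2](z\omega_k)}{z\omega_k}=\E(\omega_k^2z'M_1z)=\ip{M_1z}{z}$.
\end{proof}

\section{Representation of the cost functional}

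For $M=A_k,B_k,C_k,D_k,Q_k,S_k,R_k,G$, let $\op M=[M,\hat M]$, so that
$\op Mz=Mz+\bar M\E z$. Let $\op q_k=q_k+\E\bar q_k$,
$\op\rho_k=\rho_k+\E\bar\rho_k$ and $\op g=g+\E\bar g$. Then \eqref{state} and
\eqref{cost} read
\begin{gather*}
x_{k+1}=\op A_kx_k+\op B_ku_k+b_k+(\op C_kx_k+\op D_ku_k+\sigma_k)\omega_k,\\
J(l,\xi;u)=\ip{\op Gx_N}{x_N}+2\ip{\op g}{x_N}+\sum_{k=l}^{N-1}L_k(x_k,u_k),
\end{gather*}
where $x_k\in\X_k$ and
\[
L_k(x,u)=\ip{\op Q_kx}{x}+2\ip{\op S_kx}{u}+\ip{\op R_ku}{u}
+2\ip{\op q_k}{x}+2\ip{\op\rho_k}{u}.
\]
Set $\op P_k=[P_k,\Pi_k]$, $\op H_k=[H_k,\bar H_k]$,
$\bU_k=[\Upsilon_k,\bar\Upsilon_k]$ and
$\bU_k^\dagger=[\Upsilon_k^\dagger,\bar\Upsilon_k^\dagger]$. By Lemma
\ref{lem:op}(i), the last two operators are self-adjoint and satisfy \eqref{mp},
and the GRE give $\op P_N=\op G$ and
\begin{equation}\label{opgre}
\left\{
\begin{aligned}
\op Q_k+\op A_k^*\op P_{k+1}\op A_k+\op C_k^*P_{k+1}\op C_k
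&=\op P_k+\op H_k^*\bU_k^\dagger\op H_k,\\
\op S_k+\op B_k^*\op P_{k+1}\op A_k+\op D_k^*P_{k+1}\op C_k&=\op H_k,\\
\op R_k+\op B_k^*\op P_{k+1}\op B_k+\op D_k^*P_{k+1}\op D_k&=\bU_k .
\end{aligned}\right.
\end{equation}
Note that the noise terms carry the matrix $P_{k+1}$, not the operator
$\op P_{k+1}$.

The inhomogeneous terms enter through the LRE. Starting from $\eta_N=\op g$ and
$c_N=0$, define
\begin{equation}\label{lre}
\left\{
\begin{aligned}
\phi_k&=\op P_{k+1}b_k+\E[\eta_{k+1}|\F_{k-1}],\qquad
\psi_k=P_{k+1}\sigma_k+\E[\eta_{k+1}\omega_k|\F_{k-1}],\\
\zeta_k&=\op B_k^*\phi_k+\op D_k^*\psi_k+\op\rho_k,\\
\eta_k&=\op A_k^*\phi_k+\op C_k^*\psi_k+\op q_k-\op H_k^*\bU_k^\dagger\zeta_k,\\
c_k&=c_{k+1}+\ip{\op P_{k+1}b_k}{b_k}+\ip{P_{k+1}\sigma_k}{\sigma_k}\\
&\qquad+2\ip{\eta_{k+1}}{b_k+\sigma_k\omega_k}-\ip{\bU_k^\dagger\zeta_k}{\zeta_k}.
\end{aligned}\right.
\end{equation}
This is again an explicit recursion. By the conditional Cauchy--Schwarz
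inequality, $\phi_k,\psi_k,\eta_k\in\X_k$ and $\zeta_k\in\U_k$. For the
homogeneous cost $J^0$, every quantity defined in \eqref{lre} is zero.

Finally, for $x\in\X_k$, define the candidate value, the Riccati feedback and the
remainder by
\begin{align*}
W_k(x)&=\ip{\op P_kx}{x}+2\ip{\eta_k}{x}+c_k,\\
F_k(x)&=-\bU_k^\dagger(\op H_kx+\zeta_k),\\
r_k(x)&=(I-\bU_k\bU_k^\dagger)(\op H_kx+\zeta_k).
\end{align*}
It follows from \eqref{mp} that
\begin{equation}\label{ker}
\bU_kr_k(x)=0,\qquad \bU_k^\dagger r_k(x)=0 .
\end{equation}

\begin{lemma}\label{lem:id}
Fix an initial pair $(l,\xi)$. For $u\in\U_{ad}$ with state $x$, put
$w_k=u_k-F_k(x_k)$. Then $u\mapsto w$ is a bijection of $\U_{ad}$, the state $x_k$
depends on $w$ only through $w_l,\dots,w_{k-1}$, and
\begin{equation}\label{id}
J(l,\xi;u)=W_l(\xi)+\sum_{k=l}^{N-1}
\big[\ip{\bU_kw_k}{w_k}+2\ip{r_k(x_k)}{w_k}\big].
\end{equation}
\end{lemma}

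\begin{proof}
Given $w$, run \eqref{state} forward with $u_k=F_k(x_k)+w_k$. This produces the
unique control that corresponds to $w$, and proves the first two assertions.

Fix $k$ and write $y=\op A_kx_k+\op B_ku_k$, $z=\op C_kx_k+\op D_ku_k$ and
$h=\op H_kx_k+\zeta_k$. Since $x_{k+1}=(y+b_k)+(z+\sigma_k)\omega_k$, Lemma
\ref{lem:op}(iii) and \eqref{lre} give
\[
W_{k+1}(x_{k+1})=\ip{\op P_{k+1}y}{y}+\ip{P_{k+1}z}{z}
+2\ip{\phi_k}{y}+2\ip{\psi_k}{z}+c_k+\ip{\bU_k^\dagger\zeta_k}{\zeta_k}.
\]
Add $L_k(x_k,u_k)$. Collecting the quadratic terms by \eqref{opgre} and the linear
terms by \eqref{lre}, we get
\begin{align*}
&L_k(x_k,u_k)+W_{k+1}(x_{k+1})\\
&\quad=\ip{(\op P_k+\op H_k^*\bU_k^\dagger\op H_k)x_k}{x_k}
+2\ip{\op H_kx_k}{u_k}+\ip{\bU_ku_k}{u_k}\\
&\qquad\quad+2\ip{\eta_k+\op H_k^*\bU_k^\dagger\zeta_k}{x_k}+2\ip{\zeta_k}{u_k}
+c_k+\ip{\bU_k^\dagger\zeta_k}{\zeta_k}\\
&\quad=W_k(x_k)+\ip{\bU_ku_k}{u_k}+2\ip{h}{u_k}+\ip{\bU_k^\dagger h}{h}.
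\end{align*}
On the other hand, $w_k=u_k+\bU_k^\dagger h$, so \eqref{mp} and \eqref{ker} give
\begin{align*}
\ip{\bU_kw_k}{w_k}&=\ip{\bU_ku_k}{u_k}+2\ip{\bU_k\bU_k^\dagger h}{u_k}
+\ip{\bU_k^\dagger h}{h},\\
\ip{r_k(x_k)}{w_k}&=\ip{h-\bU_k\bU_k^\dagger h}{u_k}.
\end{align*}
Therefore
\[
L_k(x_k,u_k)+W_{k+1}(x_{k+1})-W_k(x_k)=\ip{\bU_kw_k}{w_k}+2\ip{r_k(x_k)}{w_k}.
\]
Since $W_N(x_N)$ is the terminal cost, summing over $k$ yields \eqref{id}.
\end{proof}

\section{Solvabilities, uniform convexity, and the GRE}

The three theorems of this section are read off from \eqref{id}. The main one,
Theorem \ref{thm:main}, does not use the other two. We first consider a single
initial pair.

\begin{theorem}\label{thm:pair}
Assume (H), and fix an initial pair $(l,\xi)$. The following are equivalent.

\noindent(i) Problem (MF-LQ) is finite at $(l,\xi)$.

\noindent(ii) For $l\le k\le N-1$, one has $\Upsilon_k\ge0$,
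$\bar\Upsilon_k\ge0$, and $r_k(x_k)=0$ for the state $x$ of every $u\in\U_{ad}$.

\noindent(iii) The feedback $u_k=F_k(x_k)$ produces an optimal control at
$(l,\xi)$.

\noindent When they hold, $V(l,\xi)=W_l(\xi)$, and $u$ is optimal if and only if
$\bU_k(u_k-F_k(x_k))=0$ for $l\le k\le N-1$.
\end{theorem}

\begin{proof}
(i) $\Rightarrow$ (ii). Fix $u$ and $k$. Keep $w_l,\dots,w_{k-1}$, replace $w_k$
by an arbitrary $v\in\U_k$, and set all later $w_j$ to zero. The states
$x_l,\dots,x_k$ do not change. By \eqref{id}, the new cost is
\[
\ip{\bU_kv}{v}+2\ip{r_k(x_k)}{v}
\]
plus a constant independent of $v$, so this expression is bounded below in $v$.
Replacing $v$ by $tv$ and letting $t\to\infty$ gives $\bU_k\ge0$. By Lemma
\ref{lem:op}(ii), $\Upsilon_k\ge0$ and $\bar\Upsilon_k\ge0$. For $v=-t\,r_k(x_k)$,
the expression equals $-2t\|r_k(x_k)\|^2$ by \eqref{ker}. Hence $r_k(x_k)=0$.

(ii) $\Rightarrow$ (iii). Now \eqref{id} reads
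$J(l,\xi;u)=W_l(\xi)+\sum_k\ip{\bU_kw_k}{w_k}$ with $\bU_k\ge0$. Its minimum is
$W_l(\xi)$, attained exactly when $\bU_kw_k=0$ for all $k$, and in particular at
$w=0$. This also proves the last assertion.

(iii) $\Rightarrow$ (i) holds because every admissible control has a finite cost.
\end{proof}

\begin{remark}
The feedback $F_k$ does not depend on $\xi$. Thus, even at one fixed time $l$,
closed-loop solvability is equivalent to open-loop solvability for all
$\xi\in\X_l$, and to finiteness for all $\xi\in\X_l$.
\end{remark}

Letting the initial pair vary, we recover \cite[Theorems 4.3 and 4.4]{SL23},
together with equivalences of the kind proved in \cite{NZL15,NLZ15}.

\begin{theorem}\label{thm:closed}
Assume (H). The following are equivalent.

\noindent(i) Problem (MF-LQ) is closed-loop solvable.

\noindent(ii) Problem (MF-LQ) is open-loop solvable at every initial pair.

\noindent(iii) Problem (MF-LQ) is finite at every initial pair.

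\noindent(iv) The solution of the GRE \eqref{gre} is regular, and the solution of
the LRE \eqref{lre} satisfies
\begin{equation}\label{range}
\zeta_k-\E\zeta_k\in\Ran(\Upsilon_k)\ \text{ a.s.},\qquad
\E\zeta_k\in\Ran(\bar\Upsilon_k),\qquad 0\le k\le N-1 .
\end{equation}
When they hold, an optimal closed-loop strategy is
\begin{equation}\label{fb}
u_k=-\Upsilon_k^\dagger\big[H_k(x_k-\E x_k)+\zeta_k-\E\zeta_k\big]
-\bar\Upsilon_k^\dagger\big[\bar H_k\E x_k+\E\zeta_k\big],
\end{equation}
and the value function is
\begin{equation}\label{value}
V(l,\xi)=\E\big[(\xi-\E\xi)'P_l(\xi-\E\xi)\big]+(\E\xi)'\Pi_l\E\xi
+2\E(\eta_l'\xi)+c_l .
\end{equation}
\end{theorem}

\begin{proof}
The affine map $r_k$ has linear part
$[(I-\Upsilon_k\Upsilon_k^\dagger)H_k,\,
(I-\bar\Upsilon_k\bar\Upsilon_k^\dagger)\bar H_k]$. Its constant term is the
orthogonal sum
\[
r_k(0)=(I-\Upsilon_k\Upsilon_k^\dagger)(\zeta_k-\E\zeta_k)
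+(I-\bar\Upsilon_k\bar\Upsilon_k^\dagger)\E\zeta_k .
\]
By Lemma \ref{lem:op}(ii), statement (iv) therefore says exactly that
\begin{equation}\label{iv}
\Upsilon_k\ge0,\qquad\bar\Upsilon_k\ge0,\qquad r_k\equiv0\ \text{ on }\X_k,
\qquad 0\le k\le N-1 .
\end{equation}
The implications (i) $\Rightarrow$ (ii) $\Rightarrow$ (iii) follow from the
definitions. If (iii) holds, apply Theorem \ref{thm:pair} at each pair $(k,\xi)$,
where $x_k=\xi$. This gives \eqref{iv}. If \eqref{iv} holds, Theorem
\ref{thm:pair} shows that $u_k=F_k(x_k)$ is optimal and $V(l,\xi)=W_l(\xi)$ at
every initial pair. These two formulas are \eqref{fb} and \eqref{value}, and (i)
follows.
\end{proof}

\begin{remark}
Suppose that the inhomogeneous terms are deterministic. Then so are $\eta_k$,
$\zeta_k$ and the constant term of \eqref{fb}, and \eqref{lre} gives
$\eta_N=g+\bar g$ and
\begin{align*}
\zeta_k&=\hat B_k'(\Pi_{k+1}b_k+\eta_{k+1})+\hat D_k'P_{k+1}\sigma_k
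+\rho_k+\bar\rho_k,\\
\eta_k&=\hat A_k'(\Pi_{k+1}b_k+\eta_{k+1})+\hat C_k'P_{k+1}\sigma_k
+q_k+\bar q_k-\bar H_k'\bar\Upsilon_k^\dagger\zeta_k,\\
c_l&=\sum_{k=l}^{N-1}\big[b_k'\Pi_{k+1}b_k+\sigma_k'P_{k+1}\sigma_k
+2\eta_{k+1}'b_k-\zeta_k'\bar\Upsilon_k^\dagger\zeta_k\big].
\end{align*}
Condition \eqref{range} becomes $\zeta_k\in\Ran(\bar\Upsilon_k)$. These are the
formulas of \cite[Theorem 4.4]{SL23}, up to two misprints there: $S_k,\bar S_k$
appear transposed, and the control contains $\Upsilon_k^\dagger\zeta_k$ in place
of $\bar\Upsilon_k^\dagger\zeta_k$. In this case the formulas for $W_k,F_k,r_k$ do
not involve the filtration. As Theorem \ref{thm:pair} is applied to one pair at a
time, the proof also works when each initial pair carries the filtration
generated by $\xi,\omega_l,\omega_{l+1},\dots$, as in \cite{SL23}. One applies it
to the nonconstant $\xi$ and passes to constant $\xi$ by continuity of $r_l$.
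\end{remark}

We now prove \cite[Theorem 4.5]{SL23}, including the statement about the constant
in \cite[Remark 4.2]{SL23}.

\begin{theorem}\label{thm:main}
Assume (H). The following are equivalent.

\noindent(i) There is $\alpha>0$ such that
$J^0(0,0;u)\ge\alpha\,\E\sum_{k=0}^{N-1}|u_k|^2$ for all $u\in\U_{ad}$.

\noindent(ii) The GRE \eqref{gre} have a strongly regular solution.

\noindent Moreover, (i) implies $\Upsilon_k\ge\alpha I$ and
$\bar\Upsilon_k\ge\alpha I$ with the same $\alpha$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:id} to $J^0$ with $(l,\xi)=(0,0)$. Here $W_0(0)=0$, and the
maps $F_k$ and $r_k$ are linear.

(i) $\Rightarrow$ (ii). Fix $k$ and $v\in\U_k$. Let $u$ be the control with
$w_k=v$ and $w_j=0$ for $j\ne k$. Then $x_0=\dots=x_k=0$, so $r_k(x_k)=0$ and
$u_k=v$. By \eqref{id},
\[
\ip{\bU_kv}{v}=J^0(0,0;u)\ge\alpha\|u\|^2\ge\alpha\|v\|^2 .
\]
Lemma \ref{lem:op}(ii) gives $\Upsilon_k\ge\alpha I$ and
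$\bar\Upsilon_k\ge\alpha I$.

(ii) $\Rightarrow$ (i). Let $\Upsilon_k,\bar\Upsilon_k\ge\beta I$ for all $k$,
with $\beta>0$. These matrices are invertible, so $r_k\equiv0$. The control $u$ is
computed from $w$ by finitely many bounded linear operations, so
$\|u\|\le K\|w\|$ for some $K>0$ independent of $w$. By \eqref{id},
\[
J^0(0,0;u)=\sum_{k=0}^{N-1}\ip{\bU_kw_k}{w_k}\ge\beta\|w\|^2
\ge\beta K^{-2}\|u\|^2 .\qedhere
\]
\end{proof}

\begin{corollary}
If (H) and statement (i) of Theorem \ref{thm:main} hold, then \eqref{fb} produces
the unique optimal control at every initial pair.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:main}, $\bU_k\ge\alpha I$, so $r_k\equiv0$ whatever the
inhomogeneous terms. By Theorem \ref{thm:pair}, a control is optimal exactly when
$w=0$.
\end{proof}

\begin{remark}\label{rem:trivial}
Assumption (H) was used only to find $\varepsilon$ in Lemma \ref{lem:op}(ii).
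Suppose that it fails. For $k\ge1$, one can take $\varepsilon=\omega_0$. For
$k=0$, the spaces $\X_0$ and $\U_0$ consist of constants, on which $[M_1,M_2]$
acts as $M_2$. Hence the three theorems remain true, with the same proofs, once
the conditions involving $\Upsilon_0$ are deleted and those involving
$\bar\Upsilon_0$ are kept.
\end{remark}

\section{Examples}

The first two examples justify our conventions. In both, $n=m=1$, and every
coefficient not mentioned is zero.

\begin{example}
\emph{Controls must not see the current noise.} Let $N=2$, let
$\omega_0,\omega_1$ be independent symmetric signs, and take
\[
x_{k+1}=(1+\omega_k)u_k,\qquad J^0(0,0;u)=\E(3u_0^2+3u_1^2-x_2^2).
\]
Then $\Upsilon_1=\bar\Upsilon_1=1$ and $\Upsilon_0=\bar\Upsilon_0=3$, so the
solution of the GRE is strongly regular. However, the control $u_0=0$,
$u_1=\mathbf 1_{\{\omega_1=1\}}$ has cost $-1/2$. Thus Theorem \ref{thm:main}
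would be false if $u_k$ were only required to be $\F_k$-measurable.
\end{example}

\begin{example}
(i) \emph{Assumption} (H) \emph{is needed.} Let $\F_{-1}$ be trivial, $N=1$,
$R_0=-1$ and $\bar R_0=2$. Then $J^0(0,0;u)=u_0^2$ is uniformly convex, although
$\Upsilon_0=-1$.

(ii) \emph{Theorem \ref{thm:closed} needs random initial states.} Let $N=1$,
$S_0=1$ and $\bar S_0=-1$. The cost is $2\operatorname{Cov}(\xi,u_0)$, so every
strategy is optimal for every constant $\xi$. Yet $\Upsilon_0=0$ and $H_0=1$, so
the solution of the GRE is not regular.

(iii) \emph{Theorem \ref{thm:closed} needs all initial times.} Let $N=2$ and
$S_1=1$. Starting at $l=0$, one has $x_1=0$ and $J\equiv0$, so the problem is
closed-loop solvable at time $0$. Yet $\Upsilon_1=0$ and $H_1=1$.
\end{example}

Example 7.2 of \cite{SL23} is presented there as open-loop solvable but not
closed-loop solvable. Since this would contradict Section 4, we recompute it.

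\begin{example}
The data are $n=1$, $m=2$, $N=5$ and
\begin{gather*}
A_k=\bar A_k=1,\qquad B_k=(1,-1),\qquad \bar B_k=D_k=-\bar D_k=(1,1),\\
Q_k=G=1,\qquad \bar Q_k=\bar G=2,
\end{gather*}
with all other coefficients zero. The GRE give $P_k=1$, $\Pi_k=3$ and
\[
\Upsilon_k=2I,\qquad H_k=(1,-1)',\qquad
\bar\Upsilon_k=\operatorname{diag}(12,0),\qquad \bar H_k=(12,0)' .
\]
Both range inclusions hold, so the problem is in fact closed-loop solvable.
Formula \eqref{fb} reads
\[
u_k=-\tfrac12(1,-1)'(x_k-\E x_k)-(1,0)'\,\E x_k .
\]
Its optimality can be checked directly: it gives $x_{k+1}=0$, which leaves only
the unavoidable cost $\E\xi^2+2(\E\xi)^2$.
\end{example}

\section{Perspectives and open problems}

The argument rests on two facts: the Riccati recursion can be solved before any
sign is known, and the resulting feedback is bounded. This suggests two questions
that are not settled here.

(1) With random coefficient matrices, the operator $\bU_k$ need not have closed
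range, and its pseudo-inverse may be unbounded. Under what conditions does
finiteness at one initial pair still imply that an optimal control exists?

(2) On an infinite horizon there is no terminal value from which to start the
recursion, and in continuous time the Riccati solution may blow up. Existence is
then a real issue. How much of the usual approximation argument can a single-time
test replace in those settings?

\end{document}
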